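\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}

\begin{document}

\title{A short cavity proof of the quenched free energy of tours with site
disorder and integrable link energy}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Dean, Lancaster and Majumdar found, by a functional saddle point calculation,
that the thermodynamics of a closed tour through $N$ independent random sites
is governed by a nonlinear integral equation. We give a short proof of their
result. The link energy is assumed integrable, but may be asymmetric,
discontinuous or unbounded. The free energy is obtained at every inverse
temperature where the equation has a solution with integrable logarithm, and
the energy in the interior of this range. This covers all the finite
temperature examples of those authors. The proof adds one site at a time to
an open chain and bounds the change in free energy by Jensen's inequality and
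the law of large numbers. It needs no discretization, enumeration, large
deviation theory or estimate of permanents.
\end{abstract}

\maketitle

\section{Introduction}

An optimization problem becomes a problem of statistical mechanics when its
candidate solutions are given Boltzmann weights. If the instance is random,
the quantity to compute is the disorder average of the logarithm of the
partition function. In the Euclidean traveling salesman problem (TSP) the
disorder sits on the cities, so the lengths of different links are
correlated. Dean, Lancaster and Majumdar \cite{dlm,short} nevertheless
computed this average for a whole class of such problems, in the limit of
many cities at fixed temperature. They fixed the density of cities with a
functional delta function and evaluated the resulting integral at a saddle
point, without estimating the error. Our purpose is to prove their formula
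by elementary means.

Let $x_1,x_2,\dots$ be independent sites with common law $p$ on a measurable
space $\cal D$. A link from $x$ to $y$ has energy $V(x,y)$, where $V$ is real
and measurable. For $N\ge2$, a permutation $\sigma\in\Sigma_N$ defines a
tour, or ring polymer, and we set
\begin{equation}
H(\sigma)=\sum_{i=1}^N V(x_{\sigma_{i-1}},x_{\sigma_i}),\qquad
Z_N=\frac1{N!}\sum_{\sigma\in\Sigma_N}e^{-\beta H(\sigma)},\qquad
\epsilon_N=-\frac1N\frac{\partial}{\partial\beta}\overline{\ln Z_N},
\end{equation}
with $\sigma_0=\sigma_N$. The bar is the average over the sites, and
$\epsilon_N$ is the quenched energy per site. In \cite{dlm} the law $p$ has a
density $p_q$ and $V$ depends on $y-x$. Below, $\int$ and $\iint$ are taken
with respect to $p$ and $p\otimes p$, and equalities between functions hold
almost everywhere.

The integral equations, written so as to allow an asymmetric $V$, are
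\begin{equation}
s(x)=\int\frac{e^{-\beta V(x,y)}}{t(y)}\,dp(y),\qquad
t(y)=\int\frac{e^{-\beta V(x,y)}}{s(x)}\,dp(x).
\label{eqst}
\end{equation}
By a \emph{solution} we mean a pair of positive functions with integrable
logarithms which satisfies them. Let $I$ be the set of real $\beta$ such that
\begin{equation}
\iint e^{-\beta V(x,y)-u(x)-v(y)}<\infty
\quad\text{for some integrable $u$ and $v$.}
\label{eqI}
\end{equation}
By H\"older's inequality $I$ is an interval. There can be no solution outside
$I$, since $u=\ln s$ and $v=\ln t$ make the integral equal to one.

\medskip\noindent{\bf Theorem.}
{\it Suppose that $\iint|V|<\infty$ and $\beta\in I$.

(i) Equations (\ref{eqst}) have a solution, unique up to
$(s,t)\to(\kappa s,t/\kappa)$ with $\kappa>0$ constant. If $V$ is symmetric
one may take $t=s$.

(ii) As $N\to\infty$, both in mean (that is, in $L^1$) and almost surely,
\begin{equation}
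\frac1N\ln Z_N\to\phi(\beta)=\int\ln s+\int\ln t .
\label{eqphi}
\end{equation}

(iii) If $\beta$ is interior to $I$, then $\phi$ is differentiable at $\beta$
and
\begin{equation}
\epsilon_N\to\epsilon=-\phi'(\beta)
=\iint\frac{V(x,y)\,e^{-\beta V(x,y)}}{s(x)\,t(y)} .
\label{eqeps}
\end{equation}}
\medskip

With $t=s$ these are the formulas of Sec.~III\,A of \cite{dlm}, the
temperature independent constant in the free energy being fixed by
$Z_N=1$ at $\beta=0$. If $|V(x,y)|\le u(x)+u(y)$ for an integrable $u$, and in
particular if $V$ is bounded, then $I=\mathbb R$. No hypothesis on $V$ is
stated in \cite{dlm}, but one is needed. For instance, take uniform sites on
$[0,1]$, $V=\exp(1/|x-y|)$ and $\beta>0$. All sites fall in $[0,\delta]$ with
probability $\delta^N$, so $\overline{\ln Z_N}\le-\beta\delta^Ne^{1/\delta}$
for every $\delta\in(0,1)$, and the quenched average is $-\infty$. Our
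hypothesis says just that the energy is integrable at infinite temperature.

The shortest rigorous route that we know from earlier work has three stages,
and applies directly to bounded continuous $V$ on a Polish space. First,
the large deviation principle of Trashorras \cite{tra} and Varadhan's lemma
give a variational formula for the growth rate of the permanent of the matrix
$e^{-\beta V(x_i,x_j)}$; see also \cite{ak,muk}, and \cite{dlp} for finer
asymptotics. The permanent sums over all covers of the sites by cycles, so
next one needs Barvinok's theorem \cite{bar} that keeping only single cycles
costs a factor $N^{O(\ln N)}$. Finally, the duality theory of entropic
optimal transport \cite{csi,nutz} converts the variational formula into
Eqs.~(\ref{eqst}), known there as the Schr\"odinger system.

The proof below bypasses all three stages. It works with a single chain
throughout, and treats singular and smooth potentials by the same lines,
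with no truncation or approximation of $V$. Its main step is the inequality
(\ref{eqstep}). Several ingredients are borrowed. The removal of the factors
$s$ and $t$ corresponds to the chemical potential of \cite{dlm}, and was used
for matchings of random points by Harchaoui, Liu and Pal \cite{hlp}. Bounding
a free energy through its increments is the usual cavity scheme \cite{ass},
and our recursion resembles the induction in Gurvits's proof of the van der
Waerden bound \cite{gur}. Cuckler and Kahn \cite{ck} counted Hamiltonian
cycles with a walk guided by doubly stochastic weights. The device of
repairing marginals by scaling down and adding a rank one term is taken from
Altschuler, Weed and Rigollet \cite{awr}. What we add is the observation that
this repair makes the unknown cavity partition functions average exactly, so
that nothing has to be known about their fluctuations.

In Sec.~II we solve Eqs.~(\ref{eqst}) and obtain the upper bound in
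Eq.~(\ref{eqphi}) from an annealed average. Section III contains the lower
bound, the energy and the examples.

\section{The annealed bound}

\subsection{General formalism}

Equations (\ref{eqst}) say that the positive kernel
$P(x,y)=e^{-\beta V(x,y)}/[s(x)t(y)]$ is doubly stochastic:
\begin{equation}
\int P(x,y)\,dp(y)=1,\qquad\int P(x,y)\,dp(x)=1 .
\label{eqds}
\end{equation}
The existence of such a kernel is known \cite{csi,nutz}; see also \cite{bg}
for a recent variational treatment. To be self-contained we prove it, by a
parallelogram argument in the manner of \cite{csi}.

Let $\cal A$ be the affine space of functions $f=-\beta V(x,y)-u(x)-v(y)$
with $u,v$ integrable, and put $J(f)=\iint(e^f-f)$. The integrand is at least
$|f|$, and $\inf_{\cal A}J<\infty$ by Eq.~(\ref{eqI}). When $J(f)$ and $J(g)$
are finite,
\begin{equation}
J(f)+J(g)-2J\Big(\frac{f+g}2\Big)=\iint\big(e^{f/2}-e^{g/2}\big)^2 .
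\label{eqpar}
\end{equation}
For a minimizing sequence $f_k$ the functions $e^{f_k/2}$ are therefore
Cauchy in $L^2$. Along a subsequence $f_k$ converges almost everywhere to
some $f$ with values in $[-\infty,\infty)$, and Fatou's lemma gives
$\iint|f|\le J(f)\le\inf_{\cal A}J$. Each $h=f_k+\beta V$ obeys
\[
h(x,y)=h(x,y')+h(x',y)-h(x',y'),
\]
and hence so does $h=f+\beta V$. Integrating over $x'$ and $y'$ shows that
$f\in\cal A$. Thus $f$ is a minimizer, and by Eq.~(\ref{eqpar}) the only one.

Varying $u$ and $v$ by bounded functions shows that $P=e^f$ satisfies
Eq.~(\ref{eqds}), so $s=e^u$, $t=e^v$ is a solution. Conversely, any
$f\in\cal A$ with $e^f$ doubly stochastic is the minimizer, because
$J(g)-J(f)\ge\iint(e^f-1)(g-f)=0$ for all $g\in\cal A$. Hence $s(x)t(y)$ is
unique. If $V$ is symmetric then so is the unique minimizer, and $u$ and $v$
may both be replaced by $(u+v)/2$. This proves (i). Writing out the
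minimality of $J$, we also have for all integrable $u,v$
\begin{equation}
\phi(\beta)\le\int u+\int v+\iint\big(e^{-\beta V(x,y)-u(x)-v(y)}-1\big).
\label{eqvar}
\end{equation}

\subsection{The upper bound}

A tour enters and leaves each site once, so
\begin{equation}
Z_N=W_N\prod_{i=1}^N s(x_i)t(x_i),\qquad
W_N=\frac1{N!}\sum_{\sigma\in\Sigma_N}\prod_{i=1}^N
P(x_{\sigma_{i-1}},x_{\sigma_i}).
\end{equation}
By the law of large numbers, $N^{-1}\sum_i\ln[s(x_i)t(x_i)]\to\phi(\beta)$
in mean and almost surely. Part (ii) thus amounts to $N^{-1}\ln W_N\to0$.
Since $\ln P$ is integrable and
$|\ln W_N|\le\sum_{i\ne j}|\ln P(x_i,x_j)|$, the variable $\ln W_N$ is
integrable. The same applies to the open chains used below.

Let $W_N^\circ$ be $W_N$ with the closing factor
$P(x_{\sigma_N},x_{\sigma_1})$ left out of each term. Integrating over the
sites from one end of the chain gives $\overline{W_N^\circ}=1$. The omitted
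factor is at most $M=\sum_{i\ne j}P(x_i,x_j)$, and $\overline M\le N^2$. Hence
$W_N\le MW_N^\circ$, and the Cauchy--Schwarz and Jensen inequalities give
\begin{equation}
\overline{W_N^{1/2}}\le N,\qquad
\overline{\ln^+W_N}\le2\,\overline{\ln\big(1+W_N^{1/2}\big)}\le2\ln(1+N),
\label{equp}
\end{equation}
where $\ln^+=\max(\ln,0)$.

\section{The quenched calculation}

\subsection{General formalism}

Take independent sites $x,z,y_1,y_2,\dots$ with law $p$. The open chain which
runs from $x$ to $z$ through $y_1,\dots,y_n$ in any order has partition
function
\begin{equation}
Y_n=\frac1{n!}\sum_{\sigma\in\Sigma_n}
P(x,y_{\sigma_1})P(y_{\sigma_1},y_{\sigma_2})\cdots P(y_{\sigma_n},z),
\qquad Y_0=P(x,z).
\end{equation}
Put $A_n=\overline{\ln Y_n}$. Sorting the chains by their first step gives
\begin{equation}
Y_n=\frac1n\sum_{j=1}^nP_jw_j,\qquad P_j=P(x,y_j),
\label{eqrec}
\end{equation}
where $w_j$ is the partition function of the chain from $y_j$ to $z$ through
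the other $n-1$ sites $y_i$. We use only two facts about $w_j$: it does not
depend on $x$, and $\overline{\ln w_j}=A_{n-1}$.

If $S=n^{-1}\sum_jP_j$ were exactly one, Jensen's inequality would give
$\ln Y_n\ge n^{-1}\sum_jP_j\ln w_j$. Integration over $x$ would remove the
$P_j$, by Eq.~(\ref{eqds}), and we would have $A_n\ge A_{n-1}$. As $S$ is only
close to one, we adjust the weights. Fix $0<\eta<1$ and scale them down to
\begin{equation}
Q_j=\frac{(1-\eta)P_j}{\max(1,S)} .
\end{equation}
The deficits in the two normalizations, and their common total, are
\begin{equation}
a=1-\frac1n\sum_jQ_j,\qquad b_j=1-\int Q_j\,dp(x),\qquad
c=\int a\,dp(x)=\frac1n\sum_jb_j .
\end{equation}
All of these lie in $[\eta,1]$. The term $R_j=ab_j/c$ makes up both deficits
at once:
\begin{equation}
\frac1n\sum_j(Q_j+R_j)=1,\qquad\int(Q_j+R_j)\,dp(x)=1 .
\label{eqnorm}
\end{equation}

Now $P_j\ge Q_j+\eta P_j$. Jensen's inequality with the $2n$ weights $Q_j/n$
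and $R_j/n$ therefore yields
\begin{equation}
\ln Y_n\ge\ln\bigg[\frac1n\sum_j\Big(Q_jw_j+R_j\,\frac{\eta P_jw_j}{R_j}\Big)\bigg]
\ge\frac1n\sum_j\Big[(Q_j+R_j)\ln w_j+R_j\ln\frac{\eta P_j}{R_j}\Big].
\end{equation}
Integrate first over $x$. By Eq.~(\ref{eqnorm}) each factor $Q_j+R_j$ becomes
one. Averaging over the other sites, and using the symmetry in $j$, we obtain
\begin{equation}
A_n\ge A_{n-1}+\overline{R_1\ln(\eta P_1/R_1)} .
\label{eqstep}
\end{equation}

Let $n\to\infty$ at fixed $\eta$. Given $x$, the $P_j$ are independent and
identically distributed with mean one, so $S\to1$ almost surely. Since
$a=1-(1-\eta)\min(1,S)$, it follows that $\overline a\to\eta$. The variables
$a$, $b_1$ and $c$ are all at least $\eta$ and have the same average, so all
three tend to $\eta$ in mean. Thus $R_1\to\eta$ in probability, while
$\eta^2\le R_1\le1/\eta$. Because $\ln P_1$ is integrable, dominated
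convergence shows that the last term of Eq.~(\ref{eqstep}) tends to
$\eta\,\overline{\ln P_1}=\eta A_0$. As $\eta$ can be taken arbitrarily small,
$\liminf(A_n-A_{n-1})\ge0$, and so
\begin{equation}
\liminf_{n\to\infty}A_n/n\ge0 .
\label{eqlow}
\end{equation}

To close the ring, note that $W_N$ is the average, over ordered pairs
$i\ne j$, of $P(x_j,x_i)$ times the partition function of the chain from
$x_i$ to $x_j$ through the remaining sites. Jensen's inequality gives
$\overline{\ln W_N}\ge A_0+A_{N-2}$. With Eq.~(\ref{equp}),
\begin{equation}
\overline{|\ln W_N|}=2\,\overline{\ln^+W_N}-\overline{\ln W_N}
\le4\ln(1+N)-A_0-A_{N-2}.
\end{equation}
By Eq.~(\ref{eqlow}) the left side is $o(N)$. This proves Eq.~(\ref{eqphi})
in mean, and with it the formula for the quenched free energy.

\subsection{Almost sure convergence}

This refinement is not used elsewhere. Equation (\ref{equp}) and Markov's
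inequality show that $W_N>N^6$ has probability at most $N^{-2}$. By the
Borel--Cantelli lemma, $\limsup N^{-1}\ln W_N\le0$ almost surely.

For the other direction we use Hoeffding's form of the strong law
\cite{hoe}. It states that if $h$ is an integrable function of a fixed number
of sites, then its average $U_N(h)$ over all ordered tuples of
$x_1,\dots,x_N$ with distinct indices tends almost surely to $\overline h$.
Fix $m\ge1$, and for $N>m$ write $N=km+r$ with $0\le r<m$. Cut the ring into
$k$ arcs of $m$ links and $r$ single links. Averaging over the order of the
interior sites of each arc leaves $W_N$ unchanged, and replaces the weight of
the arc by $Y_{m-1}$ evaluated at its $m+1$ sites. Jensen's inequality for the
average over $\sigma$ then gives
\begin{equation}
\ln W_N\ge k\,U_N(\ln Y_{m-1})+r\,U_N(\ln P).
\end{equation}
Hence $\liminf N^{-1}\ln W_N\ge A_{m-1}/m$ almost surely. Letting $m\to\infty$
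and using Eq.~(\ref{eqlow}) completes the proof of (ii).

\subsection{The energy}

The functions $\phi_N=N^{-1}\overline{\ln Z_N}$ are convex in $\beta$. They
are differentiable because $|H|$ is bounded by the integrable variable
$\sum_{i\ne j}|V(x_i,x_j)|$. By (ii) they converge on $I$ to $\phi$, which is
therefore convex and has finite one-sided derivatives $\phi'_-\le\phi'_+$ at
an interior point $\beta$.

Take $\beta_1\ne\beta$ in $I$, with solution $s_1,t_1$ and kernel
$\widetilde P$, and put
\[
g=\ln(\widetilde P/P)
=-(\beta_1-\beta)V(x,y)-\ln\frac{s_1(x)}{s(x)}-\ln\frac{t_1(y)}{t(y)} .
\]
For $0<\tau\le1$ apply Eq.~(\ref{eqvar}) at
$\beta_\tau=\beta+\tau(\beta_1-\beta)$, with $e^u=s^{1-\tau}s_1^\tau$ and
$e^v=t^{1-\tau}t_1^\tau$. The result is
\begin{equation}
\frac{\phi(\beta_\tau)-\phi(\beta)}\tau
\le\phi(\beta_1)-\phi(\beta)+\iint P\,\frac{e^{\tau g}-1}\tau .
\end{equation}
As $\tau$ decreases from one to zero, the last integrand decreases from the
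integrable function $\widetilde P-P$ to $Pg$. The left side has a finite
limit, so $Pg$ is integrable by monotone convergence. By Eq.~(\ref{eqds}), the
two single site terms of $g$ are integrable against $P$ and contribute
$\phi(\beta)-\phi(\beta_1)$. Hence $PV$ is integrable, and the right side
tends to $-(\beta_1-\beta)\iint PV$. Choosing $\beta_1$ on either side of
$\beta$, we find
\[
\phi'_+(\beta)\le-\iint PV\le\phi'_-(\beta),
\]
so $\phi'(\beta)=-\iint PV$. Finally, by convexity $-\epsilon_N=\phi_N'(\beta)$
lies between the two quotients
$[\phi_N(\beta\pm\delta)-\phi_N(\beta)]/(\pm\delta)$. Letting $N\to\infty$ and
then $\delta\to0$ proves (iii).

\subsection{Examples}

We check that the theorem applies to each model of \cite{dlm}. The explicit
answers below were obtained there.

\emph{The TSP.} For $V=|x-y|$ on $\mathbb R^d$ we have $V\le|x|+|y|$, so
$I=\mathbb R$ for any $p$ with a finite first moment. Negative $\beta$ gives
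the Maximum TSP. The geodesic distance on a ring, torus or sphere is bounded,
so again $I=\mathbb R$. For uniform sites on these three domains,
$\lambda=\int e^{-\beta V(x,y)}dp(y)$ does not depend on $x$. Then
$s=t=\sqrt\lambda$ and $\phi=\ln\lambda$, which is the annealed value.

\emph{The Rouse polymer.} For $V=|x-y|^2/2$ we have $V\le|x|^2+|y|^2$, so
$I=\mathbb R$ for any $p$ with a finite second moment. If $p$ is standard
Gaussian, $P$ is the density relative to $p\otimes p$ of a standard Gaussian
pair with correlation $\rho\in(-1,1)$ in each coordinate. Matching the
coefficient of $x\cdot y$ gives $\rho/(1-\rho^2)=\beta$, and so
\begin{equation}
\epsilon=d(1-\rho)=d\bigg(1-\frac{2\beta}{1+\sqrt{1+4\beta^2}}\bigg).
\end{equation}

\emph{The descent model.} Here $p$ is uniform on $[0,1]$, and $V$ is one for
$y<x$ and zero otherwise. Thus $I=\mathbb R$. Substitution shows that
$s=\lambda e^{-\beta x}$ and $t=e^{\beta y}$ solve Eqs.~(\ref{eqst}) with
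$\lambda=(1-e^{-\beta})/\beta$. Hence $\phi=\ln\lambda$ and
$\epsilon=1/\beta-1/(e^\beta-1)$, with the limiting values at $\beta=0$.

\emph{Other potentials.} For uniform sites on $[0,1]$, the potential
$(x-y)^2$ is bounded. The potential $-\ln|x-y|$ is integrable, and
Eq.~(\ref{eqI}) holds with $u=v=0$ for all $\beta>-1$. This includes every
positive temperature.

\section{Conclusions}

For an integrable link energy, the free energy of Dean, Lancaster and
Majumdar is exact throughout the interval $I$ on which their equation has a
solution with integrable logarithm. Their energy is exact in the interior of
$I$. We have not treated nonintegrable potentials, such as hard cores, or the
zero temperature asymptotics also discussed in \cite{dlm}.

The lower bound has a simple meaning. A salesman at $x$ may choose the
unvisited city $y_j$ with probability $(Q_j+R_j)/n$. By Eq.~(\ref{eqnorm}),
once $x$ is averaged out his choice is uniform, whatever the positions of the
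$y_j$. His new position and the cities still to be visited are then again
independent with law $p$. The disorder is thus exactly preserved along the
whole tour, and no error in the density of unvisited cities has to be
followed from one step to the next.

\end{document}
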